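\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand*{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\large\scshape Optimal Consensual Aggregation of Arbitrarily Many Machines for Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consensual aggregation averages the responses of the training points at which $M$ regression machines behave as they do at the query point. Its known oracle inequalities have remainder $n^{-2/(M+2)}$, which stops tending to zero once $M$ is of order $\log n$. In this paper, we determine what the method can achieve for an arbitrary list of machines. The answer is a quantity $\psi_n$, defined by the packing numbers of the predictions under the least favorable weighting of the machines. We construct weights that never use the responses and satisfy an oracle inequality for the root mean square error with leading constant one and remainder $8\sqrt{\psi_n}$, for every $M$ and every regression function. A Gaussian kernel on $O(\log^3n)$ random projections of reweighted machines does the same up to a logarithm. We prove matching lower bounds for every list of machines. No estimator improves the rate for Lipschitz combinations of the machines. No consensual rule improves it by more than $n^{o(1)}$, even against a single monotonically recalibrated machine. As a consequence, consensus can match the best of any number of machines from a class if and only if the class has finite fat-shattering dimension at every scale. For every class of binary machines, the optimal exponent of the excess risk is exactly $1/(\kappa+1)$, where $\kappa$ is the dual VC density.
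\end{abstract}

\section{Introduction}

A regression problem usually comes with many candidate predictors, or \emph{machines}, $r_1,\dots,r_M$. The classical way to use them is to compare their errors on held-out responses, and then to select one or form a weighted sum. The optimal rates of these procedures are well understood (\citealp{tsybakov}).

Consensual aggregation is different, because it uses the machines only to decide which training points resemble the query. The idea is due to \cite{moj} in classification. It was brought to regression by \cite{cobra} under the name COBRA, and developed by \cite{mix} and \cite{has23}. With $\br(x)=(r_1(x),\dots,r_M(x))$, the kernel version is
\begin{equation}\label{eq:has}
g_n(x)=\frac{\sum_{i=1}^nY_i\,K(\|\br(x)-\br(X_i)\|/h)}{\sum_{i=1}^nK(\|\br(x)-\br(X_i)\|/h)} .
\end{equation}
If $\E[Y|\br(X)]$ is a Lipschitz function of $\br(X)$, the quadratic risk of such a rule exceeds that of the best machine by at most $O(n^{-2/(M+2)})$ (\citealp{cobra,has23}).

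\cite{has22} proposed to apply \eqref{eq:has} to a very large and redundant list of machines, obtained from grids of hyperparameters with no validation step, after a Gaussian random projection of $\br$. In his experiments, with $M=1000$, the aggregate is close to the best machine or better. His theorem compares the projected rule with the unprojected one, but does not compare either with the machines. The earlier bounds cannot fill this gap, as $n^{-2/(M+2)}$ is then almost one. This leaves three questions. For which long lists of machines can consensus match the best machine? At what rate? With which weights?

In this work, we answer these questions in terms of one quantity. Let $N(\eps)$ be the largest number of inputs whose predictions are pairwise more than $\eps$ apart in mean square, under some probability weighting of the machines, and let
\[
\psi_n=\inf_{\eps>0}\Big\{\eps^2+\frac{N(\eps)}{n}\Big\}.
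\]
Our results hold for every list of machines, with constants that do not depend on $M$.
\begin{itemize}
\item One set of averaging weights, computed without the responses and without tuning, matches every machine and every Lipschitz combination of the machines up to $8\sqrt{\psi_n}$ in root mean square error (Theorem~\ref{th:upper}). No smoothness of the regression function is assumed.
\item The scheme of \cite{has22} has this guarantee up to a logarithm, once the machines are reweighted and the kernel matrix is symmetrized (Theorem~\ref{th:kernel}). In its original form, it can fail because of redundancy alone (Proposition~\ref{prop:fail}).
\item The rate $\psi_n$ is optimal. For Lipschitz combinations, it is the minimax rate among all estimators. Among consensual rules, it is optimal up to $n^{o(1)}$ even when the regression function is a monotone recalibration of one machine or, for binary machines, one of the machines itself (Theorem~\ref{th:lower}).
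\end{itemize}
The last statement is the main difficulty. An average of distant points can reproduce every machine accurately, provided that each machine disagrees with the query on only a few of them. A large packing therefore does not by itself force a bias. Lemma~\ref{lem:main} shows that every packing contains a subset of almost the same size in which this cannot happen.

Several of our tools come from other areas. Reweighting a family of functions so that all of them vary little between neighbors is the idea behind spanning trees with low crossing number (\citealp{cw}; see \citealp{harpeled} for a linear programming version). Our set of smoothing matrices is that of the $k$-means relaxation of \cite{pengwei}, with the trace penalized instead of fixed. Our symmetrization is the one used for anchor graphs by \cite{anchor}. The leave-one-out analysis follows \cite{hlw}, and the reduction to a hardest subproblem is in the spirit of \cite{dlm}. To our knowledge, neither an oracle inequality free of $M$ nor a characterization of the optimal rate was known for consensual aggregation.

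Section~\ref{sec:method} constructs the aggregation rules, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:examples} applies them to some families of machines, and Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{The aggregation method}\label{sec:method}

\subsection{Notation}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$, with $n\ge4$, be independent copies of a pair $(X,Y)$ in $\R^d\times[-2,2]$. We write $\mu$ for the law of $X$, $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and $\eta(x)=\E[Y|X=x]$. The machines $r_1,\dots,r_M:\R^d\to[0,1]$ are fixed measurable functions, for instance estimators trained on a separate sample. The two ranges are a normalization that leaves room for noise. The risk of an estimator is
\[
\mathcal R(g_n)=\E\,(g_n(X)-\eta(X))^2 .
\]
We put $\bar n=n+1$ and $\ell=\log\bar n$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

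A \emph{consensual rule} is an estimator
\[
g_n(x)=\sum_{i=1}^nw_i(x)Y_i,\qquad w_i(x)\ge0,\qquad\sum_{i=1}^nw_i(x)=1,
\]
whose weights do not depend on the responses. They may depend on $x,X_1,\dots,X_n$, on the machines and on independent randomness. For a bandwidth chosen without the responses, this covers \eqref{eq:has}, its projected version and COBRA, with the sample mean as the prediction on an empty neighborhood. The rules we construct see the inputs only through their predictions.

Let $\mathcal P$ be the set of probability vectors in $\R^M$. For $p\in\mathcal P$, let
\[
\langle u,v\rangle_p=\sum_{k=1}^Mp_ku_kv_k,\qquad\|u\|_p^2=\langle u,u\rangle_p,\qquad d_p(x,x')=\|\br(x)-\br(x')\|_p .
\]
For $f:\R^d\to\R$, let $L(f)$ be the infimum of the numbers $L$ such that, for some $p\in\mathcal P$, one has $|f(x)-f(x')|\le L\,d_p(x,x')$ for all $x,x'$. We use three families of benchmarks, $\cH_0\subset\cH_1\subset\cH_2$:
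\begin{align*}
\cH_0&=\{r_1,\dots,r_M\},\\
\cH_1&=\{\varphi\circ r_k:\ k\le M,\ \varphi:[0,1]\to[0,1]\text{ nondecreasing and $1$-Lipschitz}\},\\
\cH_2&=\{f:\ L(f)\le1\}.
\end{align*}
The family $\cH_2$ contains the convex combinations of the machines. By Jensen's inequality, it also contains every nonlinear combination $F(r_1,\dots,r_M)$ where $F$ is $L_k$-Lipschitz in its $k$th argument and $\sum_kL_k\le1$.

\subsection{Smoothing matrices}
To predict at $x$, put $X_0=x$ and treat $X_0,\dots,X_n$ symmetrically. Let $\mathcal W$ be the set of symmetric positive semidefinite matrices $(W_{ij})_{0\le i,j\le n}$ with nonnegative entries and unit row sums. Each $W\in\mathcal W$ gives the prediction
\begin{equation}\label{eq:rule}
g_n(x)=\sum_{i=1}^n\Big(W_{0i}+\frac{W_{00}}n\Big)Y_i .
\end{equation}
The disagreement of a function $f$ and the cost of $W$ are
\[
D_W(f)=\frac1{2\bar n}\sum_{i,j=0}^nW_{ij}\big(f(X_i)-f(X_j)\big)^2,\qquad
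\Psi(W)=\max_{k\le M}D_W(r_k)+\frac{\tr W}{\bar n}.
\]
A choice of $W$ is \emph{equivariant} if it is a measurable function of $X_0,\dots,X_n$ and of independent randomness, and if permuting the points permutes its rows and columns accordingly. The cost, which does not involve the responses, controls the risk for every regression function.

\begin{prop}\label{prop:oracle}
Let $W\in\mathcal W$ be equivariant and let $\bar\Psi=\E\Psi(W)$, where $X_0=X$. For every $f$ with $L(f)<\infty$, the rule \eqref{eq:rule} satisfies
\[
\sqrt{\mathcal R(g_n)}\le\|f-\eta\|_\mu+(7+L(f))\sqrt{\bar\Psi}.
\]
If the machines are binary, that is $\{0,1\}$-valued, then every convex combination $f$ of them also satisfies $\mathcal R(g_n)\le\|f-\eta\|_\mu^2+44\bar\Psi$.
\end{prop}

Our first rule, $g_n^*$, is \eqref{eq:rule} with the matrix $W^*$ that minimizes $\Psi$ over $\mathcal W$. This is a semidefinite program. Here and below, when a convex program has several solutions, we take the one of least Euclidean norm. This choice is unique, so it respects permutations. It is measurable, as a pointwise limit of solutions of strictly convex programs.

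\subsection{Aggregation on reweighted and projected features}
Our second rule keeps the Gaussian kernel and the random projection. Let $G$ be an $M\times m$ matrix with independent $\mathcal N(0,1/m)$ entries, independent of the data. For a bandwidth $h>0$, there are three steps.
\begin{enumerate}
\item \emph{Reweighting.} Let $p\in\mathcal P$ maximize the concave function
\[
\Phi_h(p)=-\sum_{i=0}^n\log\sum_{j=0}^n\exp\big(-d_p(X_i,X_j)^2/h^2\big).
\]
This is the weighting under which the points agree least with each other.
\item \emph{Projection.} Let $\tilde\br(x)=(\sqrt{p_1}\,r_1(x),\dots,\sqrt{p_M}\,r_M(x))\,G$, and form the kernel weights
\[
\tilde P_{ij}=\frac{\exp(-\|\tilde\br(X_i)-\tilde\br(X_j)\|^2/h^2)}{\sum_{l=0}^n\exp(-\|\tilde\br(X_i)-\tilde\br(X_l)\|^2/h^2)} .
\]
\item \emph{Symmetrization.} With $c_j=\sum_i\tilde P_{ij}$, let $W^h_{il}=\sum_j\tilde P_{ij}\tilde P_{lj}/c_j$.
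\end{enumerate}
The matrix $W^h$ is a Gram matrix with nonnegative entries and unit row sums, so it belongs to $\mathcal W$. Among the powers of two in $[1/n,16n]$, let $\hat h$ be the smallest minimizer of $\Psi(W^h)$. The rule $\tilde g_n$ is \eqref{eq:rule} with $W=W^{\hat h}$.

\section{Theoretical performance}\label{sec:theory}

Let $N(\eps)$ be the largest size of a set $S\subset\R^d$ for which there is $p\in\mathcal P$ with $d_p(x,x')>\eps$ for all distinct $x,x'\in S$. Recall that $\psi_n=\inf_{\eps>0}\{\eps^2+N(\eps)/n\}$. This quantity ignores redundancy: by Jensen's inequality, it does not change when copies or convex combinations of the machines are added to the list.

\begin{theorem}\label{th:upper}
For every list of machines and every law of $(X,Y)$,
\[
\sqrt{\mathcal R(g_n^*)}\le\inf_{f:\,L(f)<\infty}\Big\{\|f-\eta\|_\mu+(7+L(f))\sqrt{\psi_n}\Big\}
\le\inf_{f\in\cH_2}\|f-\eta\|_\mu+8\sqrt{\psi_n}.
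\]
If the machines are binary, then also $\mathcal R(g_n^*)\le\min_k\|r_k-\eta\|_\mu^2+44\psi_n$.
\end{theorem}

\begin{theorem}\label{th:kernel}
If $m\ge576\log^3(n+1)$, then $\tilde g_n$ satisfies the inequalities of Theorem~\ref{th:upper} with $C\psi_n\log^2n$ in place of $\psi_n$.
\end{theorem}

\begin{remark}\label{rem:M}
Cutting $[0,1]^M$ into cubes gives $N(1/q)\le q^M$ for every integer $q\ge1$. With $q=\lfloor n^{1/(M+2)}\rfloor$, we get $\psi_n\le5n^{-2/(M+2)}$. Suppose that $f=\E[Y|\br(X)]$ is Lipschitz in $\br(X)$. Theorem~\ref{th:upper}, with $\br(X)$ as the input, gives $\E(g_n^*(X)-f)^2=O(n^{-2/(M+2)})$. By orthogonality, $g_n^*$ therefore also satisfies the bound of \cite{cobra} and \cite{has23}.
\end{remark}

The next theorem is the converse. It holds for each list of machines, and not only for a worst one.

\begin{theorem}\label{th:lower}
Fix any list of machines.
\begin{enumerate}
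\item[(i)] For every estimator $g_n$, consensual or not, there is a law with $\eta\in\cH_2$ such that $\mathcal R(g_n)\ge\psi_n/30$.
\item[(ii)] For every consensual rule $g_n$, there is a law with $\eta\in\cH_1$ such that
\[
\mathcal R(g_n)\ge\psi_n\exp\big(-C(\log n)^{3/4}\big).
\]
If the machines are binary, one can take $\eta\in\cH_0$.
\end{enumerate}
\end{theorem}

Define the price of consensus against a family $\cH$ by
\[
\Delta_n(\cH)=\inf_{g_n\text{ consensual}}\ \sup_{\text{laws of }(X,Y)}\Big\{\sqrt{\mathcal R(g_n)}-\inf_{f\in\cH}\|f-\eta\|_\mu\Big\}.
\]
Theorems~\ref{th:upper} and~\ref{th:lower} show that, uniformly over all lists of machines,
\[
\frac{\psi_n}{30}\le\Delta_n(\cH_2)^2\le64\,\psi_n\qquad\text{and}\qquad\Delta_n(\cH_1)^2=\psi_n\,n^{o(1)} .
\]
The proof of (i) uses a single weighting $p$, which may be revealed to the estimator. So, in the minimax sense over $\cH_2$, neither knowing the relevant weighting nor learning it from the responses improves on $g_n^*$ by more than a constant.

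For real-valued machines without recalibration, errors of opposite signs can cancel, and a smaller quantity appears. Let $\hat N(\eps)$ be the largest size of a set $S$ for which there is $p\in\mathcal P$ such that each $\br(x)$, $x\in S$, is at $\|\cdot\|_p$-distance more than $\eps$ from the convex hull of the others. Singletons qualify. This is an unordered version of the convex separation of \cite{amst}. Put $\hat\psi_n=\inf_{\eps>0}\{\eps^2+\hat N(\eps)/n\}$.

\begin{theorem}\label{th:raw}
For every list of machines, $\hat\psi_n\ge\psi_n^2/64$ and
\[
\frac{\hat\psi_n}4\le\inf_{g_n\text{ consensual}}\ \sup_{\text{laws with }\eta\in\cH_0}\mathcal R(g_n)\le16\big(1+\log(n+1)\big)\hat\psi_n .
\]
\end{theorem}

In particular, $\psi_n/16\le\Delta_n(\cH_0)\le8\sqrt{\psi_n}$. Hence, for lists that may change with $n$, consensus can match the best machine if and only if $\psi_n\to0$.

We now translate this condition into familiar terms. A class $\cF$ \emph{$\gamma$-shatters} $x_1,\dots,x_s$ if there are levels $t_i$ such that, for all signs $\sigma_i$, some $f\in\cF$ has $\sigma_i(f(x_i)-t_i)\ge\gamma$ for every $i$. The fat-shattering dimension $\mathrm{fat}_\gamma(\cF)$ is the supremum of such $s$.

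\begin{cor}\label{cor:iff}
\begin{enumerate}
\item[(i)] Let $\cF$ be a class of $[0,1]$-valued machines. Then $\Delta_n(\cH_0)\to0$ uniformly over all finite lists from $\cF$ if and only if $\mathrm{fat}_\gamma(\cF)<\infty$ for all $\gamma>0$.
\item[(ii)] $\Delta_n(\cH_0)\to0$ uniformly over all lists of $M_n$ machines if and only if $M_n=o(\log n)$.
\end{enumerate}
\end{cor}

The condition in (i) is the one that characterizes uniform convergence of empirical means over $\cF$ (\citealp{abch}). The rate, however, is governed by the dual class. For a class $\cF$ of binary machines, let $\pi^*(s)$ be the largest number of values taken by $x\mapsto(f_1(x),\dots,f_s(x))$, over $f_1,\dots,f_s\in\cF$. The \emph{dual VC density} (\citealp{assouad}) is
\[
\kappa=\limsup_{s\to\infty}\frac{\log\pi^*(s)}{\log s}\in[0,\infty].
\]

\begin{cor}\label{cor:density}
Let $\cF$ be any nonempty class of binary machines, and let
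\[
\mathcal E_n(\cF)=\sup_{M,\ r_1,\dots,r_M\in\cF}\ \inf_{g_n\text{ consensual}}\ \sup_{\text{laws of }(X,Y)}\Big\{\mathcal R(g_n)-\min_{k\le M}\|r_k-\eta\|_\mu^2\Big\}.
\]
Then
\[
\limsup_{n\to\infty}\frac{\log\mathcal E_n(\cF)}{\log n}=-\frac1{\kappa+1}.
\]
\end{cor}

Procedures that use the responses can match the best machine at rate $(\log M)/n$ (\citealp{tsybakov}). Corollary~\ref{cor:density} thus measures what it costs to give up the validation step.

\section{Examples}\label{sec:examples}

\subsection{Forests and hyperparameter paths}
Suppose that each machine is a convex combination of $[0,1]$-valued trees with at most $T\ge1$ axis-parallel splits. This covers any number of bagged trees and random forests built from such trees. Given $p$, draw a machine from $p$ and then one of its trees. Let $F_j(u)$ be the expected number of splits of this tree on coordinate $j$ with threshold less than $u$. A tree can differ at two points only if one of its splits separates them, so Jensen's inequality gives
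\[
d_p(x,x')^2\le\sum_{j=1}^d|F_j(x_j)-F_j(x_j')| .
\]
The vectors $(F_j(x_j))_{j\le d}$ lie in an $\ell_1$ ball of radius $T$. A volume comparison gives $N(\eps)\le(1+2T/\eps^2)^d$, and the choice $\eps^2=3Tn^{-1/(d+1)}$ gives
\[
\psi_n\le4T\,n^{-1/(d+1)} .
\]
The stumps $\mathbf 1\{x_j>t\}$ have $\kappa=d$. By Corollary~\ref{cor:density}, no consensual rule improves this exponent, even for $T=1$.

Suppose next that the machines are ordered along a hyperparameter path, with $\sum_k|r_{k+1}(x)-r_k(x)|\le V$ for all $x$. Each $\br(x)$ is then a difference of two monotone sequences bounded by $1+V$. Monotone $[0,1]$-valued functions have $L_2$ metric entropy at most $C/\eps$ under every probability measure (\citealp[Theorem 2.7.5]{vdvw}). Hence $\log N(\eps)\le C(1+V)/\eps$ and
\[
\psi_n\le C(1+V)^2/\log^2n ,
\]
however fine the grid and however large the input dimension.

\subsection{Repeated machines}
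The rule \eqref{eq:has} gives every machine the same weight in the distance. The next result shows that this is enough to make it fail.

\begin{prop}\label{prop:fail}
Let $X=(X^{(1)},X^{(2)})$ be uniform on $[0,1]^2$ and $Y=X^{(1)}$. Let $r_1(x)=x^{(1)}$ and $r_2(x)=\dots=r_M(x)=x^{(2)}$, truncated to $[0,1]$. Let $g_n$ be the rule \eqref{eq:has} with $K(t)=\exp(-t^\alpha/\sigma)$, $\alpha,\sigma>0$, applied to $\br$ or to $\br G$ with any $m=m(M)$. The bandwidth may be any positive function of $G$ and of the training data, responses included. Then, for every $n$,
\[
\liminf_{M\to\infty}\mathcal R(g_n)\ge\frac1{12},
\]
which is the risk of the best constant. In contrast, $\mathcal R(g_n^*)\le320/\sqrt n$ for all $M$.
\end{prop}

\section{Conclusion}\label{sec:conclusion}
Consensual aggregation is limited by the number of inputs that the machines can tell apart under their least favorable weighting, and the number of machines plays no further role. Arbitrarily many unvalidated machines can be merged, as \cite{has22} proposed, exactly when $\psi_n\to0$. A Gaussian kernel on a few random projections attains the rate $\psi_n$ up to logarithms, after a reweighting and a symmetrization that use no responses.

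Three points remain open. We do not know whether the factor $\exp(C(\log n)^{3/4})$ in Theorem~\ref{th:lower} can be made polylogarithmic. For real-valued machines without recalibration, we find the rate only when one machine equals $\eta$; in general we show only that $\hat\psi_n/4\le\Delta_n(\cH_0)^2\le64\psi_n$. Finally, both rules solve convex programs anew for each query, and we have not studied them numerically.

\section{Proofs}\label{sec:proofs}
The function $N$ is nonincreasing, with $N\ge1$ and $N(1)=1$. The definition of $\psi_n$ therefore gives
\begin{equation}\label{eq:facts}
\frac1n\le\psi_n\le2,\qquad
\psi_n\ge\min\Big\{\eps^2,\frac{N(\eps)}n\Big\}\ \text{ for all }\eps>0,\qquad
N\big(\sqrt{\psi_n/2}\big)\ge\frac{n\psi_n}2 .
\end{equation}
The same holds for $\hat N$ and $\hat\psi_n$. We also use the following entropy bound. If $s_1,\dots,s_q\ge0$, one of them is zero, and $\nu_j=e^{-s_j}/\sum_le^{-s_l}$, then $s_j\le\log(1/\nu_j)$, so
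\begin{equation}\label{eq:entropy}
\sum_j\nu_js_j\le\sum_j\nu_j\log(1/\nu_j)\le\log q .
\end{equation}

\subsection{Proof of Proposition \ref{prop:oracle}}
A matrix $W\in\mathcal W$ has its eigenvalues in $[0,1]$. Hence $W^2\preceq W$ and $(I-W)^2\preceq I-W\preceq I$. Identifying a function with the vector of its values at $X_0,\dots,X_n$, we have $D_W(f)=f^\top(I-W)f/\bar n$.

Put $(X_0,Y_0)=(X,Y)$, $V_{ii}=0$, and $V_{ij}=W_{ij}+W_{ii}/n$ for $j\ne i$. The matrix $V$ is stochastic. By exchangeability and equivariance,
\[
\mathcal R(g_n)=\E\,\frac1{\bar n}\sum_{i=0}^n\Big(\sum_jV_{ij}Y_j-\eta(X_i)\Big)^2 .
\]
Condition on the inputs and on the auxiliary randomness. The variance of $\sum_jV_{ij}Y_j$ is at most
\[
4\sum_jV_{ij}^2\le4\big((W^2)_{ii}+2W_{ii}/n\big)\le12W_{ii}.
\]
Its bias is $b_i=(V\eta-\eta)_i$. Let $a_i=(W\eta-\eta)_i$. Then $|a_i|,|b_i|\le4$ and $|b_i-a_i|\le4W_{ii}$, so $b_i^2\le a_i^2+32W_{ii}$. Moreover $\sum_ia_i^2=\eta^\top(I-W)^2\eta\le\bar nD_W(\eta)$. Therefore
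\begin{equation}\label{eq:basic}
\mathcal R(g_n)\le\E D_W(\eta)+44\,\E\tr W/\bar n .
\end{equation}

The map $u\mapsto(\E D_W(u))^{1/2}$ is a seminorm. It is at most $\|u\|_\mu$, because $I-W\preceq I$. If $f$ is $L$-Lipschitz for $d_p$, then $D_W(f)\le L^2\sum_kp_kD_W(r_k)\le L^2\Psi(W)$. Thus
\[
(\E D_W(\eta))^{1/2}\le\|\eta-f\|_\mu+L(f)\sqrt{\bar\Psi}.
\]
Together with \eqref{eq:basic} and $\sqrt{44}\le7$, this proves the first claim.

Now let the machines be binary and $f=\sum_kp_kr_k$ with $p\in\mathcal P$. Then $|f(x)-f(x')|\le d_p(x,x')^2$. Since $a^2-(a-b)^2\le8|b|$ for $|a|\le4$,
\[
D_W(\eta)-D_W(\eta-f)\le\frac8{2\bar n}\sum_{i,j}W_{ij}\,d_p(X_i,X_j)^2\le8\max_kD_W(r_k).
\]
Inserting this in \eqref{eq:basic} proves the second claim. \QED

\subsection{Proof of Theorem \ref{th:upper}}
By Proposition~\ref{prop:oracle}, it suffices to show that $\Psi(W^*)\le\psi_n$ for all $X_0,\dots,X_n$. The sets $\mathcal W$ and $\mathcal P$ are convex and compact, so the minimax theorem gives
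\[
\Psi(W^*)=\max_{p\in\mathcal P}\ \min_{W\in\mathcal W}\Big\{\sum_kp_kD_W(r_k)+\frac{\tr W}{\bar n}\Big\}.
\]
Fix $p$ and $\eps$. Choose a maximal subset of $X_0,\dots,X_n$ with pairwise $d_p$-distances greater than $\eps$, and assign each point to a nearest element of it. This partitions $\{0,\dots,n\}$ into at most $N(\eps)$ cells, each within distance $\eps$ of its center.

Let $W_{ij}=1/|A|$ if $i$ and $j$ lie in the same cell $A$, and $W_{ij}=0$ otherwise. Then $W\in\mathcal W$ and $\tr W\le N(\eps)$. If $\bar\br_A$ denotes the mean of the predictions in $A$, then
\[
\sum_kp_kD_W(r_k)=\frac1{\bar n}\sum_A\sum_{i\in A}\|\br(X_i)-\bar\br_A\|_p^2\le\eps^2,
\]
because the mean does at least as well as the center. Hence $\Psi(W^*)\le\eps^2+N(\eps)/n$ for every $\eps$. \QED

\subsection{Proof of Theorem \ref{th:kernel}}
The matrix $W^{\hat h}$ is equivariant. By Proposition~\ref{prop:oracle}, it suffices to find one deterministic $h$ in the grid with $\E\Psi(W^h)\le C\ell^2\psi_n$. Let $\eps=\sqrt{2\psi_n}$. Some $\eps_0\le\eps$ satisfies $N(\eps_0)\le2n\psi_n$, so $N(\eps)\le2n\psi_n$. By \eqref{eq:facts}, the grid contains an $h$ with $4\eps\sqrt\ell\le h\le8\eps\sqrt\ell$. Fix this $h$ and the inputs, and let $p$ be the maximizer of $\Phi_h$.

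\medskip\noindent\emph{Step 1: the reweighting controls every machine.}
Put $s_{ij}=d_p(X_i,X_j)^2/h^2$, $Z_i=\sum_je^{-s_{ij}}\ge1$ and $P_{ij}=e^{-s_{ij}}/Z_i$. Then
\[
\partial_k\Phi_h(p)=h^{-2}\sum_{i,j}P_{ij}\big(r_k(X_i)-r_k(X_j)\big)^2 .
\]
At a maximizer, the derivative toward each vertex of $\mathcal P$ is nonpositive. With \eqref{eq:entropy}, this gives
\[
\partial_k\Phi_h(p)\le\sum_lp_l\,\partial_l\Phi_h(p)=\sum_{i,j}P_{ij}s_{ij}\le\bar n\ell .
\]
So for every $k$, including those with $p_k=0$,
\begin{equation}\label{eq:kkt}
\frac1{\bar n}\sum_{i,j}P_{ij}\big(r_k(X_i)-r_k(X_j)\big)^2\le h^2\ell .
\end{equation}

\noindent\emph{Step 2: the projection.}
Let $\tilde s_{ij}=\|\tilde\br(X_i)-\tilde\br(X_j)\|^2/h^2$ and $\delta=1/(4\ell)$. For a fixed vector $v$, the Johnson--Lindenstrauss bound states that $\big|\|vG\|^2-\|v\|^2\big|>\delta\|v\|^2$ has probability at most $2e^{-m\delta^2/12}$ (see \citealp[Proposition 1]{has22}). This is at most $2\bar n^{-3}$. As $p$ does not depend on $G$, the event
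\[
\Omega=\{|\tilde s_{ij}-s_{ij}|\le\delta s_{ij}\text{ for all }i,j\}
\]
has probability at least $1-1/\bar n$. We work on $\Omega$ until the last step.

If $s_{ij}\le4\ell$, then $|\tilde s_{ij}-s_{ij}|\le1$. Otherwise $e^{-s_{ij}}\le\bar n^{-4}$ and $e^{-\tilde s_{ij}}\le e\,\bar n^{-4}$. It follows that $\sum_je^{-\tilde s_{ij}}\ge(Z_i-\bar n^{-3})/e\ge Z_i/(2e)$, and so
\begin{equation}\label{eq:compare}
\tilde P_{ij}\le2e^2(P_{ij}+\bar n^{-4}).
\end{equation}

\noindent\emph{Step 3: the disagreement.}
For any $f$, with $f_i=f(X_i)$,
\begin{align*}
\bar nD_{W^h}(f)&=\sum_if_i^2-\sum_j\frac1{c_j}\Big(\sum_i\tilde P_{ij}f_i\Big)^2\\
&=\sum_j\min_{a\in\R}\sum_i\tilde P_{ij}(f_i-a)^2\le\sum_{i,j}\tilde P_{ij}(f_i-f_j)^2 .
\end{align*}
By \eqref{eq:kkt} and \eqref{eq:compare}, $\max_kD_{W^h}(r_k)\le2e^2(h^2\ell+\bar n^{-3})\le C\ell^2\psi_n$.

\medskip\noindent\emph{Step 4: the trace.}
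Take the partition from the proof of Theorem~\ref{th:upper}, for the present $p$ and $\eps$. After projection, each cell has diameter at most $3\eps$. Let $j$ lie in the cell $A$, and let $i$ be arbitrary. If $\tilde s_{ij}>\ell$, then $\tilde P_{ij}\le1/\bar n\le1/|A|$. Otherwise, every $l\in A$ satisfies
\[
\tilde s_{il}\le\Big(\sqrt{\tilde s_{ij}}+\frac3{4\sqrt\ell}\Big)^2\le\tilde s_{ij}+3 .
\]
In both cases $\tilde P_{ij}\le e^3/|A|$. Hence
\[
\tr W^h=\sum_j\frac1{c_j}\sum_i\tilde P_{ij}^2\le\sum_j\max_i\tilde P_{ij}\le e^3N(\eps)\le2e^3n\psi_n .
\]
Thus $\Psi(W^h)\le C\ell^2\psi_n$ on $\Omega$. Since $\Psi\le2$ always, the complement of $\Omega$ contributes at most $2/\bar n\le2\psi_n$ to the expectation. \QED

\subsection{Proof of Theorem \ref{th:lower}}
\noindent\emph{Part (i).}
This is Assouad's hypercube argument. Let $\eps^2=\psi_n/2\le1$. By \eqref{eq:facts}, there are $p$ and a set $S$ with $|S|\ge n\eps^2$ and pairwise $d_p$-distances greater than $\eps$. For $\sigma\in\{-1,1\}^S$, let
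\[
\eta_\sigma(x)=\sum_{s\in S}\sigma_s\big(\eps/2-d_p(x,s)\big)_+ .
\]
The separation of $S$ and the triangle inequality show that $\eta_\sigma$ is $1$-Lipschitz for $d_p$. Let $X$ be uniform on $S$, and let $Y\in\{-1,1\}$ have conditional mean $\eta_\sigma(X)$.

Put $a=\eps/2\le1/2$. If two sign vectors differ only at $s$, the Kullback--Leibler divergence between the laws of the samples is
\[
\frac n{|S|}\,a\log\frac{1+a}{1-a}\le\frac{4na^2}{|S|}\le1 .
\]
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. As $(u-a)^2+(u+a)^2\ge2a^2$ for all $u$, the average of the two squared errors at $s$ is at least $a^2(1-2^{-1/2})\ge\psi_n/30$. Averaging over $s$ and $\sigma$ proves (i).

\medskip
Part (ii) needs two lemmas. For $v\in\R^M$, we write $|v|$ for the vector of absolute values of its coordinates.

\begin{lemma}\label{lem:main}
Let $p\in\mathcal P$ and $1/(2n)\le\delta\le1$. Let $S\subset[0,1]^M$ have between $1$ and $n$ points, with $\|x-y\|_p^2\ge\delta$ for all distinct $x,y\in S$. There is a subset $T\subset S$ with $|T|\ge|S|\,e^{-C(\log n)^{3/4}}$ such that, for every $x\in T$ and every probability vector $(w_y)$ on $T\setminus\{x\}$,
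\[
\Big\|\sum_yw_y\,|y-x|\Big\|_p^2\ge\delta\,e^{-C(\log n)^{3/4}} .
\]
\end{lemma}

Passing to a subset is necessary. If $S=\{0,e_1,\dots,e_M\}$ and $p$ is uniform, then $\delta=1/M$, while the left side equals $1/M^2$ for $x=0$ and uniform $w$. The proof detects a point such as $0$ by the fact that a Gaussian kernel density is higher there than at its neighbors.

\medskip\noindent\emph{Proof.}
We drop the index $p$. Let $\lambda=\log n\ge1$, $\Lambda=\sqrt\lambda$ and $J=\lfloor\log_2(1/\delta)\rfloor$. For $0\le j\le J$ and $x\in S$, put
\[
t_j=4\Lambda\,2^j,\qquad H_j(x)=\log\sum_{z\in S}e^{-t_j\|z-x\|^2}\in[0,\lambda].
\]
The \emph{profile} $(\lfloor H_j(x)/\Lambda\rfloor)_{0\le j\le J}$ of $x$ is a nonincreasing sequence in $\{0,\dots,\lfloor\Lambda\rfloor\}$. It is determined by the number of its terms that are at least $a$, for $a=1,\dots,\lfloor\Lambda\rfloor$. So there are at most $(J+2)^\Lambda\le(5\lambda)^{\sqrt\lambda}\le e^{C\lambda^{3/4}}$ profiles. Let $T$ be the set of points with the most frequent profile. It has the required size, and
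\begin{equation}\label{eq:profile}
|H_j(x)-H_j(y)|\le\Lambda\qquad\text{for all }x,y\in T\text{ and }0\le j\le J .
\end{equation}

Fix $x\in T$. Define probability vectors $\nu_j$ on $S$, and vectors $b_j$ and $v$ with nonnegative coordinates, by
\[
\nu_j(z)=e^{-t_j\|z-x\|^2-H_j(x)},\qquad b_j=\sum_{z\in S}\nu_j(z)\,|z-x|,\qquad v=\sum_{j=0}^J2t_jb_j .
\]
Jensen's inequality and \eqref{eq:entropy} give $\|b_j\|^2\le\lambda/t_j$. Therefore
\begin{equation}\label{eq:normv}
\|v\|\le\sum_{j=0}^J2\sqrt{\lambda t_j}=4\lambda^{3/4}\sum_{j=0}^J2^{j/2}\le\frac{14\lambda^{3/4}}{\sqrt\delta}.
\end{equation}
We claim that, with $U=18\lambda^{3/4}$,
\begin{equation}\label{eq:claim}
\langle|y-x|,v\rangle\ge e^{-U}\qquad\text{for every }y\in T\setminus\{x\}.
\end{equation}

Since $\delta\le\|y-x\|^2\le1$, there is $j\le J$ with $2^{-j-1}<\|y-x\|^2\le2^{-j}$. Write $t=t_j$ and $\nu=\nu_j$, so that $2\Lambda<t\|y-x\|^2\le4\Lambda$. Let $u(z)=2t\langle y-x,z-x\rangle$. Expanding $\|z-y\|^2$ gives
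\begin{equation}\label{eq:tilt}
\nu(z)e^{u(z)}=\exp\big(t\|y-x\|^2-t\|z-y\|^2-H_j(x)\big).
\end{equation}
Summing over $z\in S$ and using \eqref{eq:profile},
\begin{equation}\label{eq:mgf}
\sum_z\nu(z)e^{u(z)}=\exp\big(t\|y-x\|^2+H_j(y)-H_j(x)\big)\ge e^\Lambda\ge e .
\end{equation}
By \eqref{eq:tilt}, the points with $t\|z-y\|^2>6\lambda$ contribute at most $ne^{4\Lambda-6\lambda}\le e^{-1}$ to this sum. Every other point satisfies
\[
u(z)=2t\langle y-x,z-y\rangle+2t\|y-x\|^2\le2\sqrt{24\Lambda\lambda}+8\Lambda\le U,
\]
and hence $e^{u(z)}\le1+e^Uu(z)_+$. Since $e-1-e^{-1}\ge1$, inequality \eqref{eq:mgf} yields $\sum_z\nu(z)u(z)_+\ge e^{-U}$. Now $u(z)_+\le2t\langle|y-x|,|z-x|\rangle$, so $\langle|y-x|,2t_jb_j\rangle\ge e^{-U}$. The other terms of $v$ contribute nonnegative amounts, which proves \eqref{eq:claim}.

Average \eqref{eq:claim} with the weights $w_y$. The Cauchy--Schwarz inequality and \eqref{eq:normv} give
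\[
\Big\|\sum_yw_y|y-x|\Big\|\ge\frac{\sqrt\delta\,e^{-U}}{14\lambda^{3/4}},
\]
and the lemma follows. \QED

\begin{lemma}\label{lem:tradeoff}
Let $X$ be uniform on a finite set $T$. Let $w_i=w_i(X)$ be the weights of a consensual rule, and let $\bar w=\sum_{i:X_i=X}w_i$. For every $\gamma>0$,
\[
\E\Big[(1-\bar w)^2\gamma^2+\sum_iw_i^2\Big]\ge\frac12\min\Big\{\gamma^2,\frac{|T|}n\Big\}.
\]
\end{lemma}

\noindent\emph{Proof.}
Let $n_X$ be the number of $i\ge1$ with $X_i=X$. If $n_X\ge1$, then $\sum_iw_i^2\ge\bar w^2/n_X$. Minimizing over $\bar w$ shows that the bracket is at least $\gamma^2/(1+n_X\gamma^2)$. This also holds if $n_X=0$, since then $\bar w=0$. As $\E n_X=n/|T|$, Jensen's inequality gives the lower bound $\gamma^2/(1+n\gamma^2/|T|)$, which implies the claim. \QED

\medskip\noindent\emph{Part (ii).}
Let $\delta=\psi_n/2\in[1/(2n),1]$. By \eqref{eq:facts}, there are $p$ and $\lceil n\delta\rceil\le n$ inputs with pairwise squared $d_p$-distances greater than $\delta$. Apply Lemma~\ref{lem:main} to their predictions. Call $T$ the resulting set of inputs and $\gamma^2$ the lower bound in the lemma. Then
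\begin{equation}\label{eq:min}
\min\{\gamma^2,|T|/n\}\ge\delta\,e^{-C(\log n)^{3/4}} .
\end{equation}

Let $X$ be uniform on $T$ and $Y=f(X)+\xi$, where $f$ is $[0,1]$-valued and $\xi$ is an independent uniform sign. The weights depend neither on $f$ nor on the noise, so
\begin{equation}\label{eq:bv}
\mathcal R(g_n)=\E\Big[B(f)^2+\sum_iw_i^2\Big],\qquad B(f)=\sum_iw_i\big(f(X_i)-f(X)\big).
\end{equation}
Put $a_k=\sum_iw_i|r_k(X_i)-r_k(X)|$. Lemma~\ref{lem:main} gives $\|a\|_p\ge(1-\bar w)\gamma$. By Lemma~\ref{lem:tradeoff} and \eqref{eq:min},
\begin{equation}\label{eq:abs}
\E\Big[\|a\|_p^2+\sum_iw_i^2\Big]\ge\frac\delta2\,e^{-C(\log n)^{3/4}} .
\end{equation}

If $r_k$ is binary, the differences $r_k(X_i)-r_k(X)$ all have the same sign, so $|B(r_k)|=a_k$. Averaging \eqref{eq:bv} over $f=r_k$, with $k$ drawn from $p$, gives the left side of \eqref{eq:abs}. This proves the binary case.

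For general machines, a random recalibration recovers the absolute values. Let $q=\lceil\log_2n\rceil$. Independently, draw $k$ from $p$, $\omega$ uniformly from $\{1,2,4,\dots,2^{q-1}\}$, and $\theta$ uniformly from $[0,2\pi]$. Let
\[
\varphi(t)=\frac t2+\frac{\cos(\omega t+\theta)-\cos\theta}{2\omega}.
\]
Since $\varphi(0)=0$ and $0\le\varphi'\le1$, the function $f=\varphi\circ r_k$ belongs to $\cH_1$. Fix the inputs, the weights and $k$, and write $u_i=r_k(X_i)-r_k(X)$. Then
\[
B(f)=\frac{B(r_k)}2+\frac1{2\omega}\,\mathrm{Re}\Big[e^{\mathrm i(\omega r_k(X)+\theta)}\sum_iw_i\big(e^{\mathrm i\omega u_i}-1\big)\Big].
\]
The second term has mean zero in $\theta$. Bounding the modulus of the last sum from below by the absolute value of its real part, we get
\[
\E_\theta B(f)^2\ge\frac{A_\omega^2}8,\qquad A_\omega=\sum_iw_i\,\frac{1-\cos\omega u_i}{\omega}.
\]

If $2^{-q}<|u|\le1$, one of the $q$ frequencies satisfies $1/2<\omega|u|\le1$, and for it $(1-\cos\omega u)/\omega\ge|u|/5$. Hence $a_k\le2^{-q}+5\sum_\omega A_\omega$, and
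\[
a_k^2\le\frac2{n^2}+50q\sum_\omega A_\omega^2\le\frac1n+400q^2\,\E_{\omega,\theta}B(f)^2 .
\]
Average over $k$ and use $1/n\le\sum_iw_i^2$. This gives
\[
\|a\|_p^2+\sum_iw_i^2\le400q^2\Big(\E_{k,\omega,\theta}B(f)^2+\sum_iw_i^2\Big).
\]
By \eqref{eq:bv} and \eqref{eq:abs}, the risk averaged over $f$ is at least $\delta e^{-C(\log n)^{3/4}}/(800q^2)$. Increasing $C$ completes the proof. \QED

\subsection{Proof of Theorem \ref{th:raw}}
\noindent\emph{Comparison of $\hat\psi_n$ and $\psi_n$.}
Let $\eps^2=\psi_n/2\le1$. Take $p$ and at least $n\eps^2$ prediction vectors at pairwise distances greater than $\eps$. Their squared norms lie in $[0,1]$, so at least $n\eps^4/3$ of them have squared norms in a common interval of length $\eps^2/2$. Any two distinct vectors $x,y$ among these satisfy
\[
\langle x,x-y\rangle_p=\tfrac12\big(\|x-y\|_p^2+\|x\|_p^2-\|y\|_p^2\big)>\eps^2/4 .
\]
As $\|x\|_p\le1$, each is at distance more than $\eps^2/4$ from the convex hull of the others. So $\hat N(\eps^2/4)\ge n\eps^4/3$, and \eqref{eq:facts} gives $\hat\psi_n\ge\eps^4/16=\psi_n^2/64$.

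\medskip\noindent\emph{Lower bound.}
Let $\gamma^2=\hat\psi_n/2$, and let $p$ and $T$ attain $\hat N(\gamma)\ge n\gamma^2$. Use \eqref{eq:bv} with $X$ uniform on $T$ and $f=r_k$, where $k$ is drawn from $p$. By the definition of $\hat N$, $\sum_kp_kB(r_k)^2\ge(1-\bar w)^2\gamma^2$. By Lemma~\ref{lem:tradeoff}, the average risk is at least $\gamma^2/2=\hat\psi_n/4$.

\medskip\noindent\emph{Upper bound.}
For a stochastic matrix $(V_{ij})_{0\le i,j\le n}$ with zero diagonal, let
\[
F(V,p)=\frac1{\bar n}\sum_{i=0}^n\Big(\Big\|\sum_jV_{ij}\br(X_j)-\br(X_i)\Big\|_p^2+4\sum_jV_{ij}^2\Big).
\]
Let $V$ minimize $\max_pF(V,p)$, and predict $\sum_jV_{0j}Y_j$. If $\eta\in\cH_0$, exchangeability bounds the risk by $\E\max_pF(V,p)$. The function $F$ is convex in $V$ and affine in $p$. By the minimax theorem, it suffices to find, for each $p$ and $\eps$, a matrix with $F(V,p)\le\eps^2+16(1+\ell)\hat N(\eps)/n$.

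Say that a set $I$ of indices other than $i$ \emph{covers} $i$ if $\br(X_i)$ is within distance $\eps$ of the convex hull of $\{\br(X_j):j\in I\}$. For $1\le s\le n$, let $\pi_i(s)$ be the probability that a uniformly random such set of size $s$ does not cover $i$. In any set of $s+1$ indices, at most $\hat N(\eps)$ are not covered by the others. Hence $\bar n^{-1}\sum_i\pi_i(s)\le\hat N(\eps)/(s+1)$.

Let $s_i$ be the least $s$ with $\pi_i(s)\le1/2$, and $s_i=n+1$ if there is none. For $0\le s\le n$, the proportion of indices with $s_i>s$ is at most $2\hat N(\eps)/(s+1)$. Summing over $s$,
\[
\frac1{\bar n}\sum_is_i\le2(1+\ell)\hat N(\eps).
\]

If $s_i\le n$, choose for each covering set of size $s_i$ convex weights that approximate $\br(X_i)$ within $\eps$. Let row $i$ of $V$ be their average. By convexity, its error is at most $\eps$. A given index belongs to a uniformly random covering set with probability at most $2s_i/n$, so $\sum_jV_{ij}^2\le\max_jV_{ij}\le2s_i/n$. The $i$th term of $F$ is thus at most $\eps^2+8s_i/n$. If $s_i=n+1$, this bound holds for any row. Averaging over $i$ concludes the proof. \QED

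\subsection{Proofs of Corollaries \ref{cor:iff} and \ref{cor:density}}
Write $N_\cF(\eps)$ and $\psi_n(\cF)$ for the suprema of $N(\eps)$ and $\psi_n$ over finite lists from $\cF$.

\medskip\noindent\emph{Corollary \ref{cor:iff}.}
Since $\psi_n/16\le\Delta_n(\cH_0)\le8\sqrt{\psi_n}$, we only need to decide when $\psi_n\to0$ uniformly.

For (i), the definition of $\psi_n$ and \eqref{eq:facts} show that $\psi_n(\cF)\to0$ if and only if $N_\cF(\eps)<\infty$ for all $\eps>0$. Now $N_\cF$ is the largest $L_2$ packing number of the dual class $\cF^*=\{f\mapsto f(x):x\in\R^d\}$, over finitely supported probability measures on $\cF$. By \citet[Theorem 1]{mv},
\[
N_\cF(\eps)\le(2/\eps)^{C\,\mathrm{fat}_{c\eps}(\cF^*)}\qquad\text{for }0<\eps<1.
\]
Conversely, suppose that $\cF^*$ $\gamma$-shatters $s$ machines. The Gilbert--Varshamov bound provides at least $e^{s/8}$ sign vectors at pairwise Hamming distances at least $s/4$. With uniform $p$, this gives $N_\cF(\gamma/2)\ge e^{s/8}$. Finally, the fat-shattering dimension of $\cF^*$ is finite at all scales if and only if that of $\cF$ is (\citealp[Corollary 3.8]{ks}, applied to both classes).

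For (ii), sufficiency follows from Remark~\ref{rem:M}. Suppose instead that $M_n\ge a\log n$ infinitely often, for some $a>0$, and let $\eps=e^{-1/a}/5$. For uniform $p$, a $\|\cdot\|_p$-ball of radius $\eps$ in $\R^M$ has volume at most $(5\eps)^M$. For these $n$, the cube $[0,1]^{M_n}$ therefore contains at least $(5\eps)^{-M_n}\ge n$ points at pairwise distances greater than $\eps$. Any list whose predictions take all these values has $\psi_n\ge\eps^2$. \QED

\medskip\noindent\emph{Corollary \ref{cor:density}.}
By Theorems~\ref{th:upper} and~\ref{th:lower},
\[
\psi_n(\cF)\,e^{-C(\log n)^{3/4}}\le\mathcal E_n(\cF)\le44\,\psi_n(\cF).
\]
It remains to find the exponent of $\psi_n(\cF)$. We use the classical link between density and packing (\citealp{dudley,assouad}).

Suppose that $Q\ge2$ inputs have pairwise $d_p$-distances greater than $\eps$. Draw $s=\lceil2\eps^{-2}\log Q\rceil$ machines independently from $p$. They fail to separate some pair with probability at most $\frac12Q^2e^{-s\eps^2}<1$. Hence $Q\le\pi^*(s)$. For every $a>\kappa$, this implies $N_\cF(\eps)=O(\eps^{-2a})$, and so $\psi_n(\cF)=O(n^{-1/(a+1)})$. If $\kappa=\infty$, we use $\psi_n\le2$ instead.

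If $0<a<\kappa$, then $\pi^*(s)\ge s^a$ for infinitely many $s$. Take $s$ machines attaining $\pi^*(s)$, with uniform $p$. Then $N(\eps)\ge s^a$ for $\eps^2=1/(2s)$. With $n=\lfloor s^{a+1}\rfloor$, \eqref{eq:facts} gives
\[
\psi_n(\cF)\ge\frac1{2s}\ge\frac12(2n)^{-1/(a+1)} .
\]
If $\kappa=0$, we use $\psi_n\ge1/n$ instead. Letting $a$ tend to $\kappa$ in both bounds concludes the proof. \QED

\subsection{Proof of Proposition \ref{prop:fail}}
Write $X-X_i=(u_i,v_i)$. In the projected case,
\[
(\br(X)-\br(X_i))G=u_iG_1+\sqrt{M-1}\,v_iG',
\]
where $G_1$ and $G'$ are independent $\mathcal N(0,I_m/m)$ vectors. The ratio $\|G_1\|/\|G'\|$ is bounded in probability, uniformly in $m$. The distance from $X$ to $X_i$ is therefore $\sqrt{M-1}\,\|G'\|\,(|v_i|+o_P(1))$ as $M\to\infty$. Without projection, the same holds with $1$ in place of $\|G'\|$.

Let $w(t,b)$ be the probability vector proportional to $(e^{-tb_i})_{i\le n}$. The weights of $g_n$ are $w(t,b+\zeta)$, where $b_i=|v_i|^\alpha$, $\zeta\to0$ in probability, and $t>0$ does not depend on $X$. The $b_i$ are almost surely distinct. For such $b$,
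\[
\sup_{t>0}\|w(t,b+\zeta)-w(t,b)\|\to0\qquad\text{as }\zeta\to0 .
\]
Indeed, for $t\le\|\zeta\|^{-1/2}$ the exponents differ by at most $\|\zeta\|^{1/2}$, and for larger $t$ both vectors concentrate on the smallest $b_i$.

So $g_n(X)-\sum_iw_i(t,b)Y_i$ tends to zero in probability, and in $L_2$ since it is bounded. The sum is independent of $X^{(1)}=\eta(X)$, so its risk is at least $\mathrm{Var}(X^{(1)})=1/12$.

Finally, the list contains only two distinct machines, so $\psi_n\le5/\sqrt n$ by Remark~\ref{rem:M}. Theorem~\ref{th:upper} with $f=r_1$ gives $\mathcal R(g_n^*)\le64\psi_n\le320/\sqrt n$. \QED

\end{document}
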